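\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfs}{\mathbf{s}}

\begin{document}

\title{\bf The Value of Extra Length in Truthful Interval Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In truthful interval covering, agents report unit intervals, and a mechanism positions a public unit interval so that as little as possible of their total length remains uncovered. We ask whether the loss caused by truthfulness can be recovered by giving the mechanism an interval of length $L$, while the benchmark keeps length $1$. For deterministic strategyproof mechanisms and for lotteries over order statistics, the optimal approximation ratio does not depend on $L$ at all. In contrast, we design a universally strategyproof mechanism with ratio at most $1+32/(L+5)$. This rate is optimal: for $L\ge2$ and $n\ge112$ agents, every mechanism that is truthful in expectation has ratio at least $1+1/(128L)$. If the mechanism may also output intervals shorter than $L$, the optimal universally strategyproof ratio is between $1+1/(48L)$ and $1+3/L$, for $L\ge2$ and $n\ge384L$.
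\end{abstract}

\medskip
\noindent\textbf{Keywords:} mechanism design without money; strategyproofness; resource augmentation; interval covering

\section{Introduction}\label{sec:intro}
Deligkas et al.~\cite{deligkas} proposed truthful interval covering (TIC) as a model for deciding when to provide a public good, such as the hours in which a shared generator runs. Every agent needs the good during a private window of length $1$, the good is provided during one window of length $1$, and an agent's cost is the length of the part of her window that is missed. The problem belongs to the area of approximate mechanism design without money~\cite{procaccia,chan}.

For $n$ agents, with $n$ even, the best ratio of a deterministic strategyproof mechanism is $2-2/n$, and a lottery over three order statistics achieves $5/3$~\cite{deligkas}. Voudouris~\cite{voudouris} computed the ratio of every lottery over order statistics, or \emph{rank lottery}, and found the optimal one to be $\frac32-\frac1{2\lfloor n/2\rfloor}$. The same paper gives a lower bound of $9/8$ for universally strategyproof mechanisms with four agents.

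We ask how much longer the good must be provided for a truthful mechanism to match the optimum. That is, the mechanism places an interval of length $L\ge1$ and is compared with the best interval of length $1$. This kind of comparison is known as \emph{resource augmentation}~\cite{kp}. In mechanism design without money it has been applied to the capacities of facilities~\cite{caragiannis} and to the set of feasible facility locations~\cite{gomes}; we are not aware of such a study for TIC.

The worst-case profiles of~\cite{voudouris} suggest that extra length should be useless. They consist of one cluster and many isolated agents, and they can be stretched until an interval of length $L$ covers no more than an interval of length $1$. Our first result confirms this for the two classes whose ratios are known exactly: neither rank lotteries nor deterministic strategyproof mechanisms improve with $L$ (Theorem~\ref{thm:nogain}).

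Our main result is that general randomized mechanisms do improve, and we determine the rate. For all $L\ge2$ and $n\ge112$, the optimal ratio $\rho^*$ satisfies
\[
1+\frac1{128L}\;\le\;\rho^*\;\le\;1+\frac{32}{L+5},
\]
both under universal strategyproofness and under truthfulness in expectation. Hence, length $\Theta(1/\varepsilon)$ is necessary and sufficient for ratio $1+\varepsilon$ as $\varepsilon\to0$, and no finite length gives ratio $1$. The upper bound (Theorem~\ref{thm:upper}) holds for every $n$. It applies to the stretched profiles as well, so there the extra length helps only by making it easier to provide incentives. The mechanism holds a plurality-type vote among the cells of a random grid, and lets absolute majorities slide a cell by a few units. The lower bound (Theorem~\ref{thm:lower}) shows that, as two groups of agents move apart, the probability of serving them cannot fall faster than linearly, because the spare length has to be placed somewhere.

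We conclude with mechanisms that may leave some of the length unused. Here, a much simpler universally strategyproof mechanism has ratio $1+3/L$ for $L\ge2$. The rate $1/L$ remains optimal for universally strategyproof mechanisms when $n\ge384L$ (Theorem~\ref{thm:short}). Our results do not settle the optimal randomized ratio for $L=1$.

\section{Model and preliminaries}\label{sec:model}
A profile $\bfs=(s_1,\ldots,s_n)$ lists the locations of $n\ge2$ agents, and agent $i$ has the interval $I_i=[s_i,s_i+1]$. Two intervals \emph{overlap} if their intersection has positive length. The cost of agent $i$ for a public interval $Q$ is $1-|I_i\cap Q|$, and the social cost $\SC(Q;\bfs)$ is the sum of these costs. The benchmark is
\[
\OPT(\bfs)=\min_{y\in\mathbb R}\SC([y,y+1];\bfs).
\]
We omit $\bfs$ when it is clear from context.

Fix a real number $L\ge1$. Until Section~\ref{sec:short}, a mechanism $M$ maps each profile to a possibly random closed interval of length exactly $L$. It is \emph{truthful in expectation} if no agent can lower her expected cost by misreporting, whatever the others report. A deterministic mechanism with this property is \emph{strategyproof}. A mechanism is \emph{universally strategyproof} if it draws a deterministic strategyproof mechanism independently of the reports and runs it; such a mechanism is truthful in expectation. The approximation ratio of $M$ is the supremum of $\E[\SC(M(\bfs);\bfs)]/\OPT(\bfs)$ over the profiles with $\OPT(\bfs)>0$.

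Our lower bounds use the following standard fact (see Lu et al.~\cite{lu}).

\begin{lemma}[Co-located agents]\label{lem:group}
If a mechanism is truthful in expectation, then a group of agents with the same true location cannot lower their expected cost by misreporting together.
\end{lemma}
\begin{proof}
Change the reports one at a time. No change lowers the expected cost of the agent who makes it, and all members of the group have the same cost function.
\end{proof}

\paragraph{Depth.}
The \emph{depth} $D(t)$ of a point $t$ is the number of agents with $s_i<t<s_i+1$, so that $\SC(Q)=n-\int_Q D$. We call $t$ a \emph{majority point} if $D(t)>n/2$.

\begin{lemma}[Depth bounds]\label{lem:depth}
Let $O$ be an optimal unit interval and $h=\max_{t\in O}D(t)$. Then $\OPT\ge n-h$. Moreover, every interval $Q$ that contains all majority points satisfies $\SC(Q)\le2\OPT$.
\end{lemma}
\begin{proof}
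We have $\OPT=\int_O(n-D)\ge n-h$. On $O\setminus Q$ we have $D\le n-D$, and hence
$\SC(Q)\le\OPT+\int_{O\setminus Q}D\le\OPT+\int_O(n-D)=2\OPT$.
\end{proof}

\section{Rank lotteries and deterministic mechanisms}\label{sec:nogain}
Given a probability vector $p=(p_1,\ldots,p_n)$, the \emph{rank lottery} $M_p$ picks the $r$-th reported interval from the left with probability $p_r$, and outputs the interval of length $L$ with the same midpoint. It is universally strategyproof, because an agent's cost is non-decreasing in the distance between the midpoints, and a misreport can only push an order statistic away from her. For $L=1$, Voudouris~\cite[Theorems 1--3]{voudouris} proved that the ratio of $M_p$ is
\begin{equation}\label{eq:block}
\max_B\left\{1+\frac{|B|-1}{n-|B|}\Big(1-\sum_{r\in B}p_r\Big)\right\},
\end{equation}
where $B$ ranges over the non-empty proper blocks of consecutive ranks, and that the minimum of~\eqref{eq:block} over $p$ is $\frac32-\frac1{2\lfloor n/2\rfloor}$.

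The second part of the next theorem uses an idea of Deligkas et al.~\cite[Lemma 3.2]{deligkas}: a served agent who moves slightly must remain served.

\begin{theorem}[No gain from extra length]\label{thm:nogain}
Let $n\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(i)] The approximation ratio of every rank lottery $M_p$ is given by~\eqref{eq:block}.
\item[(ii)] The optimal ratio of a deterministic strategyproof mechanism is $(n-1)/\lceil n/2\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Enlarging the output does not increase any cost, so~\eqref{eq:block} is an upper bound. Conversely, place the ranks of a block $B$ at one location and give every other rank its own location, with distinct locations at distance at least $L+1$. Picking a rank in $B$ costs $n-|B|$, picking any other rank costs $n-1$, and $\OPT=n-|B|$. This gives the term of $B$ in~\eqref{eq:block}.

(ii) A block that avoids rank $\lceil n/2\rceil$ has size at most $\lfloor n/2\rfloor$. By (i), always picking this rank achieves the stated ratio.

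For the lower bound, let $f$ be strategyproof, $\Delta=L+1$, and $\eta>0$. No output overlaps two agents whose locations differ by at least $\Delta$. Place one group of $\lfloor n/2\rfloor$ agents at $0$, another at $2n\Delta$, and the remaining agent, if any, at $4n\Delta$. The output misses one of the two groups; call it $B$, and call the other one $A$. The \emph{target} of the $j$-th member of $A$ is the location $j\Delta$ to the right of her initial one. The target of the remaining agent is her initial location.

As long as some member of $A$ is away from her target and has more than $\eta$ of her interval covered, move her toward the target by $\eta$, or to the target if it is closer. Her new interval overlaps the old output. By strategyproofness it also overlaps the new output, which therefore still misses $B$.

This process stops after finitely many moves. At that point, the output overlaps at most one agent who is at her target, and covers at most $\eta$ of every other agent's interval. The social cost is thus at least $n-1-n\eta$, whereas covering $B$ costs $\lceil n/2\rceil$. Letting $\eta\to0$ gives the bound.
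\end{proof}

\section{A mechanism with ratio $1+O(1/L)$}\label{sec:upper}
A natural first attempt is to fix well-separated candidate intervals on a randomly shifted grid, and to choose the one that overlaps the most agents. This is strategyproof, since each agent cares about at most one candidate. Its ratio is unbounded, however: the agents may almost coincide at a location between two candidates, in which case $\OPT$ is close to $0$ and the mechanism pays $n$.

We therefore let majorities slide a candidate into the adjacent gap. The difficulty is that sliding hurts the agents at the opposite end of the candidate, and gives the agents in the gap a stake in the plurality vote. We handle this with several separate votes, in the spirit of voting by committees~\cite{bsz}. Shifted grids go back to Hochbaum and Maass~\cite{hm}. In~\cite{voudouris} they are a tool of the analysis, whereas here the grid is part of the mechanism.

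\paragraph{The \textsc{Sliding-Cores} mechanism.}
Assume that $L\ge11$. Draw $U$ uniformly from $[0,L+5)$. For every integer $k$, let $a_k=U+k(L+5)$ and $b_k=a_k+L$. Define the \emph{core} $C_k$ and its two \emph{wings} by
\[
C_k=[a_k,b_k],\qquad W_k^-=[a_k-5,\,b_k-1],\qquad W_k^+=[a_k+1,\,b_k+5];
\]
see Figure~\ref{fig:cores}. The interval $[b_k,b_k+5]$ between two consecutive cores is a \emph{gap}. We write $C_k+\delta$ for the translate of $C_k$ by $\delta$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.3cm,y=0.75cm,font=\small]
\draw[->] (-6,0)--(39,0);
\draw[line width=2.5pt] (0,0)--(14,0) node[midway,below] {$C_k$};
\draw[line width=2.5pt] (19,0)--(33,0) node[midway,below] {$C_{k+1}$};
\node[below] at (0,0) {$a_k$};
\node[below] at (14,0) {$b_k$};
\node[below] at (19,0) {$b_k+5$};
\draw[|-|] (-5,0.7)--(13,0.7) node[midway,above] {$W_k^-$};
\draw[|-|] (14,0.7)--(32,0.7) node[midway,above] {$W_{k+1}^-$};
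\draw[|-|] (1,1.8)--(19,1.8) node[midway,above] {$W_k^+$};
\draw[|-|] (20,1.8)--(38,1.8) node[midway,above] {$W_{k+1}^+$};
\end{tikzpicture}
\caption{Two cores and their wings. A wing consists of a gap and an adjacent core, without the unit at the far end of that core.}
\label{fig:cores}
\end{figure}

An agent \emph{supports} $k$ if her reported interval overlaps $C_k$. She \emph{opposes} $k$ if it overlaps $[a_k-2,b_k+2]$ but not $C_k$. These enlarged cores are at distance at least $1$ from each other, so each agent supports or opposes at most one index. The \emph{score} $\sigma_k$ is the number of supporters of $k$ minus the number of its opponents. The \emph{leader} is the index of maximum score, with ties broken by a fixed enumeration of the integers.

Let $N(W)$ be the number of agents whose reported intervals are \emph{contained} in the wing $W$, and call $W$ \emph{popular} if $N(W)>n/2$. Two popular wings must contain a common agent. In the sequence $\ldots,W_k^-,W_k^+,W_{k+1}^-,\ldots$ only consecutive wings intersect. Hence at most two wings are popular, and exactly one of the following rules applies.
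\begin{enumerate}
\item[(R1)] If $W_k^+$ and $W_{k+1}^-$ are popular, output $C_k+5$ if $N(W_k^+)\ge N(W_{k+1}^-)$, and $C_{k+1}-5$ otherwise.
\item[(R2)] If $W_k^-$ and $W_k^+$ are popular, output $C_k$.
\item[(R3)] If $W_k^+$ is the only popular wing, output $C_k+1$ if $k$ is the leader, and $C_k+2$ otherwise. If $W_k^-$ is the only popular wing, output $C_k-1$ if $k$ is the leader, and $C_k-2$ otherwise.
\item[(R4)] If no wing is popular, output the core of the leader.
\end{enumerate}
The larger slide in (R3) ensures that an agent at the far end of a losing core gains nothing by pretending to be in the wing. In turn, it makes some agents in the gap want that core to lose, which is why they are counted against it.

Apart from tie-breaking, the rules are symmetric under reflection. The proofs below use only that ties are broken in a fixed way, so we may appeal to this symmetry.

\begin{lemma}[Strategyproofness]\label{lem:sp}
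For every value of $U$, rules (R1)--(R4) define a strategyproof mechanism.
\end{lemma}
\begin{proof}
Fix an agent with true interval $I$, the reports of the others, and a misreport of this agent. Let $Q$ be the output under the truth and $Q'$ the output under the misreport. We show that $|I\cap Q|\ge|I\cap Q'|$, and we may assume that $Q'$ overlaps $I$. We use two facts.
\begin{enumerate}
\item[(F1)] If $I\subseteq W$, the misreport does not increase $N(W)$. If $I\not\subseteq W$, it does not decrease $N(W)$.
\item[(F2)] If $I$ supports $k$ and $k$ leads under the misreport, then $k$ leads under the truth. If $I$ opposes $k$ and $k$ leads under the truth, then $k$ leads under the misreport.
\end{enumerate}
The first is immediate. For the second, note that for each $j\ne k$ any report contributes $-1$, $0$, or $1$ to $\sigma_k-\sigma_j$, while a supporter of $k$ contributes $1$ and an opponent of $k$ contributes $-1$.

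\medskip\noindent
\textbf{Case 1: $I$ overlaps no core.}
Then $I$ lies in a gap $[b_k,b_k+5]$, and so in both $W_k^+$ and $W_{k+1}^-$. If both wings are popular under the truth, then $Q$ contains the gap and we are done. Otherwise, by (F1), they are not both popular under the misreport either. By symmetry, we may then assume that $Q'\in\{C_k+1,C_k+2\}$. Since $Q'$ overlaps $I$, the interval $I$ opposes $k$.

Under the misreport, $W_k^+$ is popular and $W_k^-$ is not. By (F1), the same holds under the truth, so $W_k^+$ is the only popular wing there as well. If $Q=C_k+2$, then $I\cap Q\supseteq I\cap Q'$. If $Q=C_k+1$, then $k$ leads under both reports by (F2), and $Q'=Q$.

\medskip
In the remaining cases, $I$ overlaps a core $C_k$. By symmetry, assume that the midpoint of $I$ is not to the left of the midpoint of $C_k$. Since $L\ge11$, we have
\[
I\subseteq[a_k+5,\,b_k+1].
\]
Hence $I$ is contained in $W_k^+$ and in each of $C_k+1$, $C_k+2$, and $C_k+5$. It is not contained in a wing of any other core. Moreover, $|I\cap(C_k-\delta)|$ is non-increasing in $\delta\ge0$.

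\medskip\noindent
\textbf{Case 2: $W_k^+$ is popular under the truth.}
We are done if $Q=C_k+\delta$ with $\delta>0$. Two possibilities remain.
\begin{itemize}
\item $Q=C_k$, by (R2). If $I\subseteq W_k^-$, then $I\subseteq Q$. Otherwise, $W_k^-$ remains popular under the misreport, so $Q'\subseteq(-\infty,b_k]$. The interval $Q$ contains $I\cap(-\infty,b_k]$.
\item $Q=C_{k+1}-5$, by (R1). By (F1), under the misreport $W_{k+1}^-$ is still popular and still wins the comparison with $W_k^+$, so $Q'\subseteq[b_k,\infty)$. The interval $Q$ contains $I\cap[b_k,\infty)$.
\end{itemize}

\noindent
\textbf{Case 3: $W_k^+$ is not popular under the truth.}
By (F1), it is not popular under the misreport either. Since $Q'$ overlaps $I$, it follows that $Q'=C_k-\delta'$ for some $\delta'\in\{0,1,2,5\}$.
\begin{itemize}
\item Suppose that $\delta'\in\{0,1\}$. Then, under the misreport, $k$ leads and no wing other than $W_k^-$ is popular. By (F1) and (F2), the same holds under the truth, so $Q\in\{C_k,C_k-1\}$. It remains to consider $Q=C_k-1$ and $Q'=C_k$. In this situation the misreport has decreased $N(W_k^-)$. Hence $I\subseteq W_k^-$, which gives $I\subseteq Q$.
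\item Suppose that $\delta'\in\{2,5\}$. Then $I$ starts before $b_k-2$, so $I\subseteq W_k^-$. In passing from the misreport to the truth, $N(W_k^-)$ does not decrease and $N(W_{k-1}^+)$ does not increase. If $\delta'=2$, then $W_k^-$ is therefore the only popular wing under the truth, and $Q\in\{C_k-1,C_k-2\}$. If $\delta'=5$, then under the truth $W_k^-$ is popular and wins the comparison with $W_{k-1}^+$, and $Q\in\{C_k-1,C_k-2,C_k-5\}$. In both cases, $Q=C_k-\delta$ with $0\le\delta\le\delta'$.
\end{itemize}
Thus the misreport is never profitable.
\end{proof}

We next show that the sliding repairs the defect of the plain plurality vote.

\begin{lemma}[Majority points are covered]\label{lem:majority}
For every value of $U$, the output contains all majority points.
\end{lemma}
\begin{proof}
Let $t$ be a majority point, and let $H$ be the set of agents counted by $D(t)$. Their intervals lie in $(t-1,t+1)$. By symmetry, assume that $(a_k+b_k)/2\le t\le b_k+5/2$ for some $k$. Then $W_k^+$ contains all agents of $H$, and is popular.
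\begin{itemize}
\item If $t\le b_k$, then $W_{k+1}^-$ contains no agent of $H$ and is not popular. The output is $C_k$, $C_k+1$, or $C_k+2$, and each of these contains $t$.
\item If $b_k<t\le b_k+1$, then $W_k^-$ contains no agent of $H$ and is not popular. The output is $C_k+1$, $C_k+2$, $C_k+5$, or $C_{k+1}-5$, and each of these contains $[b_k,b_k+1]$.
\item If $t>b_k+1$, then $W_{k+1}^-$ contains all agents of $H$. Rule (R1) applies, and the output contains the whole gap.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $n\ge2$ and $L\ge1$, there is a universally strategyproof mechanism with approximation ratio at most $1+32/(L+5)$. For $L\ge11$, \textsc{Sliding-Cores} is such a mechanism, and its social cost is at most $2\OPT$ in every realization.
\end{theorem}
\begin{proof}
For $L<11$, an optimal rank lottery suffices. Let $L\ge11$. Lemma~\ref{lem:sp} gives universal strategyproofness, and Lemmas~\ref{lem:depth} and~\ref{lem:majority} give the bound for every realization.

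Fix a profile, an optimal unit interval $O$, and a point $t\in O$ whose depth $h$ is maximum in $O$. Let $H$ be the set of agents counted by $D(t)$, and let $Q$ be the output.

\medskip\noindent
\textbf{Case 1: $h>n/2$.}
With probability $(L-4)/(L+5)$, we have $t\in[a_k+2,b_k-2]$ for some $k$. Both wings of $C_k$ then contain all agents of $H$, so $Q=C_k\supseteq O$ and $\SC(Q)\le\OPT$. Otherwise $\SC(Q)\le2\OPT$. Hence
\[
\E[\SC(Q)]\le\Big(1+\frac9{L+5}\Big)\OPT.
\]

\noindent
\textbf{Case 2: $h\le n/2$.}
Call an agent \emph{central} if her interval lies in $[a_k+5,b_k-5]$ for some $k$, and let $\beta$ be the number of agents who are not central. Each agent is central with probability $(L-11)/(L+5)$, so $\E[\beta]=16n/(L+5)$. We claim that $Q$ fully covers at least $h-\beta$ agents.

Under (R1)--(R3), the output is a translate, by at most $5$, of a core that has a popular wing. It fully covers all central agents in this wing, and there are more than $n/2-\beta\ge h-\beta$ of them.

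Under (R4), we have $Q=C_\ell$, where $\ell$ is the leader. If $t$ lies in no core, then no agent of $H$ is central, and $h-\beta\le0$. If $t\in C_\ell$, then all central agents of $H$ are fully covered. Finally, suppose that $t\in C_j$ with $j\ne\ell$. Let $\beta_j$ be the number of opponents of $j$, and $\beta_\ell$ the number of non-central supporters of $\ell$. These are disjoint sets of non-central agents. All agents of $H$ support $j$, so the number of central supporters of $\ell$ is at least
\[
\sigma_\ell-\beta_\ell\ge\sigma_j-\beta_\ell\ge h-\beta_j-\beta_\ell\ge h-\beta.
\]
These agents are fully covered, which proves the claim.

By Lemma~\ref{lem:depth}, $\OPT\ge n-h\ge n/2$. Therefore
\[
\E[\SC(Q)]\le n-h+\frac{16n}{L+5}\le\Big(1+\frac{32}{L+5}\Big)\OPT.\qedhere
\]
\end{proof}

\section{A matching lower bound}\label{sec:lower}
We now show that the rate $1/L$ cannot be improved, even under the weaker incentive requirement. The construction has two groups that are together larger than a third, distant group. A good mechanism must usually serve the two groups when they coincide, and must rarely serve them once they are too far apart to be covered together.

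\begin{theorem}[Lower bound]\label{thm:lower}
For every $L\ge2$ and $n\ge112$, every mechanism that is truthful in expectation and outputs intervals of length $L$ has approximation ratio at least $1+1/(128L)$.
\end{theorem}
\begin{proof}
Let $M$ be such a mechanism, with ratio at most $1+\varepsilon$ for some $\varepsilon\ge0$. Set $g=\lfloor4n/15\rfloor$ and $m=n-2g$. Then
\begin{equation}\label{eq:sizes}
m\ge\frac{7g}4,\qquad 2g-m\ge\frac{n-56}{15}\ge\frac n{30},\qquad m<\frac n2.
\end{equation}
For $x\le0\le y$, the profile $(x,y)$ has a group $A_1$ of $g$ agents at $x$, a group $A_2$ of $g$ agents at $y$, and a group $B$ of $m$ agents at $2L+1$. Its \emph{hull} is $[x,y+1]$, and its \emph{slack} is $\kappa=L-(y+1-x)$. We only use profiles with $\kappa\ge-1/2$, so no output overlaps both the hull and the interval of $B$.

Let $q(x,y)$ be the probability that $M(x,y)$ overlaps the hull. Applying Lemma~\ref{lem:group} to $A_2$ with true location $y'$, and to $A_1$ with true location $x'$, gives
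\begin{equation}\label{eq:ic}
\E\big|[y',y'+1]\cap M(x,y)\big|\le q(x,y'),\qquad
\E\big|[x',x'+1]\cap M(x,y)\big|\le q(x',y).
\end{equation}
For an integer $k$ with $0\le k\le L-1$, let $q_k$ be the supremum of $q(x,y)$ over the profiles with slack $k$.

\begin{claim}\label{clm:end}
$q_0\le40\varepsilon$.
\end{claim}
\begin{proof}
Consider any profile $(x,y)$. Let $v_1$ and $v_2$ be the covered lengths of a member of $A_1$ and of a member of $A_2$, and let $w=\max\{0,v_1+v_2-3/2\}$. If the output does not overlap the hull, its cost is at least $2g$. If it does, then by~\eqref{eq:sizes} its cost is
\[
m+g(2-v_1-v_2)\ge2g+\frac g4-gw.
\]
Thus the expected cost is at least $2g+g\,q(x,y)/4-g\,\E[w]$. Since $\OPT\le2g$, we obtain
\begin{equation}\label{eq:qw}
q(x,y)\le4\,\E[w]+8\varepsilon.
\end{equation}

Now let $(x,y)$ have slack $0$. The hull of $(x,y+\frac12)$ has length $L+\frac12$, so every output misses a total length of at least $\frac12$ at its two ends. At that profile, $v_1+v_2\le3/2$ and $w=0$, and~\eqref{eq:qw} gives $q(x,y+\frac12)\le8\varepsilon$. At the profile $(x,y)$, we have
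\[
w\le\max\{0,v_2-\tfrac12\}\le\big|[y+\tfrac12,y+\tfrac32]\cap M(x,y)\big|.
\]
Hence $\E[w]\le8\varepsilon$ by~\eqref{eq:ic}, and $q(x,y)\le40\varepsilon$ by~\eqref{eq:qw}.
\end{proof}

\begin{claim}\label{clm:decay}
Every profile $(x,y)$ with slack $\kappa>0$ satisfies $\kappa\,q(x,y)\le2\sum_{i=0}^{\lceil\kappa\rceil-1}q_i$.
\end{claim}
\begin{proof}
Consider the intervals $J_1=[y+1-L,x]$ and $J_2=[y+1,x+L]$. They have length $\kappa$ and lie on the two sides of the hull. Let $Q$ be an interval of length $L$ that overlaps the hull. If $Q\subseteq[y+1-L,x+L]$, then $|Q\cap(J_1\cup J_2)|\ge\kappa$, because the hull has length $L-\kappa$. Otherwise $Q$ contains $J_1$ or $J_2$, and the same inequality holds. Therefore
\[
\kappa\,q(x,y)\le\E|J_1\cap M(x,y)|+\E|J_2\cap M(x,y)|.
\]
For $i=0,\ldots,\lceil\kappa\rceil-1$, let $y_i=x+L-i-1>y$. The intervals $[y_i,y_i+1]$ cover $J_2$, and the profile $(x,y_i)$ has slack $i$. By~\eqref{eq:ic}, $\E|J_2\cap M(x,y)|\le\sum_iq_i$. The same bound for $J_1$ follows by moving $A_1$ to $x_i=y+1-L+i<x$.
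\end{proof}

Claim~\ref{clm:decay} gives $kq_k\le2\sum_{i<k}q_i$ for every integer $k$ with $1\le k\le L-1$. By induction, $q_k\le(k+1)q_0$. We apply the claim once more, to the profile $(0,0)$, which has slack $L-1$. With $K=\lceil L-1\rceil\le L$, and using $L\ge2$ and Claim~\ref{clm:end},
\[
q(0,0)\le\frac{K(K+1)}{L-1}\,q_0\le3L\,q_0\le120L\varepsilon.
\]
On the other hand, at $(0,0)$ we have $\OPT\le m$, and the expected cost of $M$ is at least $m+(1-q(0,0))(2g-m)$. By~\eqref{eq:sizes},
\[
1-q(0,0)\le\frac{\varepsilon m}{2g-m}\le15\varepsilon.
\]
Adding the two inequalities gives $1\le(120L+15)\varepsilon\le128L\varepsilon$.
\end{proof}

\section{Beyond a fixed length}\label{sec:short}
Suppose now that $L$ is a budget, so that the mechanism may output any interval of length at most $L$. The lower bound of Theorem~\ref{thm:nogain}(ii) holds with the same proof. Claim~\ref{clm:decay} no longer applies, since spare length can be discarded. For universally strategyproof mechanisms, this freedom allows a simpler design and a better constant in our upper bound, but it does not change the rate.

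\begin{theorem}[Length at most $L$]\label{thm:short}
Let $L\ge2$, and allow outputs of any length at most $L$.
\begin{enumerate}
\item[(i)] For every $n\ge2$, some universally strategyproof mechanism has ratio at most $1+3/L$.
\item[(ii)] For every $n\ge384L$, every universally strategyproof mechanism has ratio at least $1+1/(48L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Cut the line into closed \emph{tiles} of length $L/2$, with a uniformly random offset. The \emph{count} of a tile is the number of agents that overlap it. Order the tiles by decreasing count, breaking ties by a fixed enumeration. Select every tile that precedes all other tiles except possibly its two neighbors, and output the union $Q$ of the selected tiles. The first tile in the order is selected, and any two selected tiles are neighbors. Thus $Q$ is an interval of length $L/2$ or $L$.

An agent overlaps either one tile or two neighboring tiles. Suppose that she overlaps a tile $T$, and that $T'\ne T$ is not a neighbor of $T$. Her true report contributes $1$ to the count of $T$ and $0$ to that of $T'$, and no report does more for $T$. So each tile that she overlaps and that is selected under a misreport is also selected under the truth. This proves strategyproofness for every offset.

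A tile that contains a majority point has count above $n/2$, and shares no agent with a tile other than its neighbors. It is therefore selected, and $\SC(Q)\le2\OPT$ by Lemma~\ref{lem:depth}. Let $O$ and $h$ be as in that lemma.
\begin{itemize}
\item Suppose that $h>n/2$. With probability $1-2/L$, the interval $O$ lies in a single tile, which is then selected. Hence $\E[\SC(Q)]\le(1+2/L)\OPT$.
\item Suppose that $h\le n/2$. The first tile has count at least $h$. An agent who overlaps it is fully covered unless a tile boundary cuts her interval, in which case her cost is at most the length of the longer piece. Each agent is cut with probability $2/L$, and the longer piece then has expected length $3/4$. Since $\OPT\ge n-h\ge n/2$, we get
\[
\E[\SC(Q)]\le n-h+\frac{3n}{2L}\le\Big(1+\frac3L\Big)\OPT.
\]
\end{itemize}

(ii) Let $K=\lceil2L\rceil-1<2L$. Choose an integer $g$ with
\[
\frac{n}{4-1/(6K)}\le g\le\frac{n}{4-1/(4K)}.
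\]
This is possible because the two bounds differ by at least $n/(192K)\ge1$. Set $m=n-2g$, $\delta=2g-m$, and $z=2K\delta/g$. Then $z\in[1/3,1/2]$, and in particular $3g/2\le m<2g$.

For $j=0,\ldots,K$, let $\bfs^j$ be the profile with a group $A_1$ of $g$ agents at $0$, a group $A_2$ of $g$ agents at $j/2$, and a group $B$ of $m$ agents at $2L+1$. No output overlaps both $B$ and another group, so the social cost is always at least $m$. Fix a deterministic strategyproof mechanism $f$, and let $e_j=\SC(f(\bfs^j);\bfs^j)-m\ge0$. We show that
\begin{equation}\label{eq:det}
\frac{e_0}\delta+\frac2g\sum_{j=1}^Ke_j\ge1.
\end{equation}
Define $v_1$ and $v_2$ as in Claim~\ref{clm:end}, and let $j$ be the first index at which $v_1+v_2\le3/2$. It exists, because at $j=K$ the two groups span a length of at least $L+1/2$.
\begin{itemize}
\item If $j=0$, the total covered length is at most $\max\{m,3g/2\}=m$, so $e_0\ge\delta$.
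\item If $j\ge1$, then $v_2>1/2$ at $\bfs^{j-1}$, so $f(\bfs^{j-1})$ overlaps $[j/2,j/2+1]$. By Lemma~\ref{lem:group}, so does $f(\bfs^j)$, which therefore misses $B$. Hence $e_j\ge g/2$.
\end{itemize}
This proves~\eqref{eq:det}.

Now consider a universally strategyproof mechanism with ratio at most $1+\varepsilon$, where $\varepsilon\ge0$. We have $\OPT(\bfs^0)\le m<2g$, and $\OPT(\bfs^j)\le2g$ for all $j$. Thus $\E[e_0]\le2g\varepsilon$ and $\E[e_j]\le\delta+2g\varepsilon$. Taking expectations in~\eqref{eq:det} gives
\[
1\le\frac{4K\varepsilon}z+z+4K\varepsilon.
\]
Since $z(1-z)/(1+z)\ge1/6$ on $[1/3,1/2]$, we conclude that $\varepsilon\ge1/(24K)\ge1/(48L)$.
\end{proof}

\section{Open questions}\label{sec:open}
We have not optimized the constants, and the leading coefficient of $1/L$ is unknown in both models. Our guarantees fall below $3/2$ for $L>59$ when the length is fixed, and for $L>6$ when it is a budget. It would be interesting to know whether every $L>1$ already allows a universally strategyproof mechanism whose ratio stays bounded below $3/2$ as $n$ grows. Finally, our lower bounds do not cover mechanisms that may shorten their output and are only truthful in expectation. Such mechanisms might approach the optimum faster than $1/L$.

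\end{document}
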